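\documentclass[a4paper,10pt]{article}

\usepackage{a4wide,amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Discrepancy Principle for the Smoothest Density in a Kolmogorov Band:\\ Universal Consistency and Adaptive $L_1$ Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the univariate density estimate $g\ge 0$ that minimizes $\int (g^{(m)})^2$, $m\ge1$, subject to its distribution function lying within Kolmogorov distance $\delta$ of the empirical one. It is $L_1$-consistent for every density if $\delta\to0$ and $n\delta\to\infty$. Our main result concerns the largest dyadic $\delta$ for which the Kuiper distance of order $k$ between estimate and data is at most $c\sqrt{k/n}$ for all $k$, where $c$ is a sufficiently large constant. This distribution-free rule satisfies an $L_1$ oracle inequality for every density. It attains the minimax rate $n^{-\beta/(2\beta+1)}$, without a logarithmic factor, simultaneously over the Besov balls $B^\beta_{r,\infty}$ of densities supported in $[0,1]$ with $(1/r-1)_+<\beta<2m+1$. These classes contain unbounded densities for which the usual discrepancy principles for kernel estimators are inconsistent. A variant of the rule has the same properties and involves no unspecified constant.
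\end{abstract}

\section{Introduction}

We ask whether a density estimate can be optimal if it is chosen only for being smooth and for passing a goodness-of-fit test.

Let $X_1,\dots,X_n$, $n\ge3$, be iid real random variables with density $f$, distribution function $F$ and empirical distribution function $F_n$. We also write $F(A)$ for the probability of a set $A$. The Kolmogorov distance is $d_\infty(F,G):=\|F-G\|_\infty$, and the Kuiper distance of order $k$ is
$$ d_k(F,G):=\sup_{x_1\le y_1\le\dots\le x_k\le y_k}\ \sum_{i=1}^k |(F-G)(y_i)-(F-G)(x_i)|. $$
Clearly $d_k\le 2k\,d_\infty$ and $d_{jk}\le j\,d_k$. If $F$ and $G$ have densities $f$ and $g$, then $d_k(F,G)\le\|f-g\|_1$.

Fix an integer $m\ge1$ and put $p:=m+1$. Let $\mathcal G$ be the set of nondecreasing functions $G:\R\to[0,1]$ that belong locally to the Sobolev space $H^p$. For a {\em radius} $\delta\in[1/n,1/2)$, let $\hat F_\delta$ be the solution of
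\begin{align}
\text{minimize }\ \Omega(G):=\int (G^{(p)})^2 \quad\text{over } G\in\mathcal G \text{ with } d_\infty(F_n,G)\le\delta. \label{prog}
\end{align}
We call $\hat f_\delta:=\hat F_\delta'$ the {\em smoothest density in the band}. It is nonnegative with mass between $1-2\delta$ and $1$, and normalizing it at most doubles its $L_1$ error. To choose the radius, let $\Delta_n:=\{2^i/n: i=0,1,\dots\}\cap(0,1/2)$ and
\begin{align}
\hat\delta:=\max\left\{\delta\in\Delta_n:\ d_*(F_n,\hat F_\delta)\le cn^{-1/2}\right\},\qquad d_*:=\sup_{k\ge1}\frac{d_k}{\sqrt k}. \label{dp}
\end{align}
The statistic $d_*(F_n,F)$ is distribution-free and of order $n^{-1/2}$. So (\ref{dp}) is a discrepancy principle whose threshold is the critical value of a test, with no additional factor growing in $n$.

The discrepancy principle goes back to \citet{Mor}. It was brought to density estimation by \citet{VS}, see also \citet[Ch.~7]{Vap}, and it is central to the Data Approximation approach of \citet{Dav}. \citet{Don} minimized functionals over Kolmogorov neighborhoods to obtain one-sided confidence bounds. For kernel estimators, the known results are discouraging. Optimal bandwidths are incompatible with Kolmogorov bands of fixed level \citep{HW}, and the correction of \citet{ELR} is tied to one degree of smoothness. \citet{Mil} analyzed these rules systematically. He showed that they can be inconsistent for densities with infinite peaks, and concluded that they cannot be recommended in general.

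The idea of shrinking a Kolmogorov band until a Kuiper distance becomes small is due to \citet{DK}. They use the taut string, which corresponds to $m=0$, and a Kuiper distance of fixed order. Their asymptotic results concern densities with finitely many modes. In regression, Sobolev norms have been minimized under multiscale constraints by \citet{Nem}, \citet{DKM} and \citet{GLM}. The last paper is the closest to ours as regards adaptation. With the functional $\int(g^{(m)})^2$ it obtains minimax rates up to logarithmic factors, for $L_q$ losses, when smoothness and integrability satisfy $(\beta,r)\in[1,m]\times\{\infty\}\cup[m+1,2m]\times[2,\infty]$.

For densities and $L_1$ loss, we show that (\ref{prog}) and (\ref{dp}) adapt over the whole range $(1/r-1)_+<\beta<2m+1$ and lose no logarithm. The range includes spatially inhomogeneous classes with $r<1$, although the functional is quadratic and weights all locations equally. The rates themselves can be reached by other means. In particular, \citet{CDSS}, \citet{ADLS} and \citet{TURF} fit piecewise polynomials with the help of what is essentially $d_k$, and obtain $L_1$ oracle inequalities without logarithms. What is new here is that the classical constrained smoother achieves these rates when tuned by a test. The reason is a reverse inequality: for the solution of (\ref{prog}), the $L_1$ error is controlled by a Kuiper distance from the data.

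In Section 2 we prove this inequality and deduce consistency for all densities. Section 3 contains the oracle inequality for (\ref{dp}) with large $c$, a variant without unspecified constants, and the minimax rates. In Section 4 we treat densities with peaks and heavy tails, and we show that a radius of order $n^{-1/2}$ cannot replace (\ref{dp}). Section 5 summarizes the results and their limits.

\section{Existence and consistency}

Unless stated otherwise, $C,C_1,C_2,\dots$ are positive constants depending only on $m$, and $C$ may change from line to line. For a bounded interval $I$ of length $|I|$, let $aI$ be the closed concentric interval of length $a|I|$. We write $\osc_I u:=\sup_Iu-\inf_Iu$. A function is {\em in the band} on $I$ if it differs from $F_n$ by at most $\delta$ there. We assume that the sample has no ties, which is the case almost surely.

We use the equivalence of norms on polynomials of bounded degree without further comment. We also need the standard interpolation inequality on an interval of length $\lambda$,
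\begin{align}
\|u^{(j)}\|_\infty\le C\left(\lambda^{-j}\|u\|_\infty+\lambda^{p-j-1/2}\|u^{(p)}\|_2\right),\qquad 0\le j<p. \label{int}
\end{align}
A {\em transition} on such an interval is a smooth nondecreasing function $\chi$ that equals $0$ near the left end and $1$ near the right end, with $|\chi^{(j)}|\le C\lambda^{-j}$ for $j\le p$. By (\ref{int}) and Leibniz' rule, on this interval
\begin{align}
\|((1-\chi)u)^{(p)}\|_2^2+\|((1-\chi)u')^{(p-1)}\|_2^2\le C\left(\|u^{(p)}\|_2^2+\lambda^{1-2p}\|u\|_\infty^2\right). \label{cut}
\end{align}

\begin{lemma}
Problem (\ref{prog}) has a unique solution, and $d_\infty(F_n,\hat F_\delta)=\delta$.
\end{lemma}
\begin{proof}
Convolving $F_n$ with a sufficiently concentrated smooth probability density of compact support gives a feasible function with finite $\Omega$. By (\ref{int}), a minimizing sequence is bounded in $H^p$ on compact intervals. A subsequence converges weakly there and locally uniformly, and its limit is a minimizer.

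Suppose a minimizer $G$ has $d_\infty(F_n,G)<\delta$. Then $(1-t)G+t/2$ is feasible for small $t>0$, which forces $\Omega(G)=0$. So $G$ is a bounded polynomial, hence constant, and $d_\infty(F_n,G)\ge1/2$, a contradiction. Finally, by strict convexity two minimizers differ by a bounded polynomial, that is, by a constant. If this constant were not zero, their average would be a minimizer at distance less than $\delta$ from $F_n$.
\end{proof}

The monotonicity constraint obstructs the usual variational arguments. The next lemma shows that it is inactive where the band contains a sufficiently long increasing line segment. The proof uses the hole-filling device of \citet{Wid} and a standard iteration, cf.\ \citet[Ch.~V]{Gia}.

\begin{lemma}\label{pos}
There is an $N=N(m)$ with the following property. Let $\sigma>0$, and let $P$ be affine with slope $b>0$. Suppose that on $[x-N\sigma/b,\,x+N\sigma/b]$ both $P-\sigma$ and $P+\sigma$ are in the band and $|\hat F_\delta-P|\le15\sigma$. Then $\hat f_\delta(x)\ge b/2$.
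\end{lemma}
\begin{proof}
Put $G(t):=(\hat F_\delta(x+t\sigma/b)-P(x))/\sigma$ and $u(t):=G(t)-t$, so that $|u|\le15$ on $[-N,N]$. Let $E(\rho):=\int_{-\rho}^\rho(G^{(p)})^2$. If a nondecreasing, locally $H^p$ function $H$ agrees with $G$ outside $[-\rho,\rho]\subset[-N,N]$ and satisfies
\begin{align}
\min\{G(t),t-1\}\le H(t)\le\max\{G(t),t+1\}, \label{adm}
\end{align}
then it corresponds to a feasible function, so $E(\rho)\le\int_{-\rho}^\rho(H^{(p)})^2$.

1. We first show that $E(N-1)\le C$ for all $N\ge18$. Let $\rho\ge17$, $0<\lambda\le1/2$ and $\rho+2\lambda\le N$, and put $t_0:=-\rho-2\lambda$. We construct $H$ on $[t_0,0]$ so that it leads from $G$ to the identity.

If $u\le0$ on $[t_0,t_0+\lambda]$, take $H=t+(1-\chi)u$ with a transition $\chi$ on that interval, and $H=t$ afterwards. Then $H'=(1-\chi)G'+\chi-\chi'u\ge0$, and (\ref{adm}) holds.

Otherwise $G(t_1)>t_1$ for some $t_1\in[t_0,t_0+\lambda]$. Let $H=G$ up to $t_1$, and let $H'=(1-\chi)G'$ with a transition on $[t_1,t_2]$, where $t_2:=t_1+\lambda$. The value $v:=H(t_2)$ satisfies $t_1<v\le G(t_2)\le t_2+15$. Keep $H=v$ up to $t_3:=\max\{v,t_2\}$, and note that $t_3\le v+1/2$ and $t_3+1/2<0$. Then let $H=v+\chi\cdot(t-v)$ with a transition on $[t_3,t_3+1/2]$, and $H=t$ afterwards. This function is nondecreasing. On $[t_1,t_3+1/2]$ it is at least $t-1$. It is at most $G$ before $t_3$ and at most $t$ after $t_3$. So (\ref{adm}) holds again.

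In both cases (\ref{cut}) gives $\int_{t_0}^0(H^{(p)})^2\le C\int_{t_0}^{-\rho}(G^{(p)})^2+C\lambda^{1-2p}$. The same construction for $-G(-t)$ defines $H$ on $[0,-t_0]$. Hence
$$E(\rho+2\lambda)\le C\left(E(\rho+2\lambda)-E(\rho)\right)+C\lambda^{1-2p},$$
which means that $E(\rho)\le\vartheta E(\rho+2\lambda)+\lambda^{1-2p}$ with $\vartheta=\vartheta(m)<1$. Choose $\kappa\in(0,1)$ with $\vartheta\kappa^{1-2p}<1$, and iterate from $\rho=N-1$ with $\lambda_i=(1-\kappa)\kappa^i/2$, $i\ge0$. Since $E(N)<\infty$, we obtain $E(N-1)\le\sum_i\vartheta^i\lambda_i^{1-2p}\le C$.

2. Now let $\lambda\ge1$. If $N$ is large enough in terms of $\lambda$ and $m$, step 1 and the pigeonhole principle give an interval $J\subset[\lambda,N-1]$ of length $\lambda$ with $\int_{J\cup(-J)}(G^{(p)})^2\le\lambda^{1-2p}$. By (\ref{int}), $|u'|\le C/\lambda$ on $\pm J$. Take $H=t+(1-\chi)u$, where $\chi$ is a transition on $-J$, equals $1$ between $-J$ and $J$, is a reflected transition on $J$, and vanishes elsewhere. Then (\ref{adm}) holds, and $H'\ge1-C/\lambda$ on $\pm J$. For large $\lambda$ the function $H$ is therefore nondecreasing, and (\ref{cut}) yields $E(\lambda)\le C\lambda^{1-2p}$. By (\ref{int}), $|u'(0)|\le C/\lambda$. It remains to fix $\lambda=\lambda(m)$ so large that this is at most $1/2$.
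\end{proof}

The following reverse inequality is the basis of all later results. Its right-hand side involves the actual oscillation of the residual, which may be far smaller than $\delta$.

\begin{lemma}\label{rev}
Let $I$ be a bounded interval, and let $Q$ be a polynomial of degree at most $2m+1$. Suppose that on $3I$ the polynomial $Q$ is nondecreasing and $|F_n-Q|\le\delta/2$. Then
$$\int_I|\hat f_\delta-Q'|\le C\osc_{3I}(\hat F_\delta-Q).$$
\end{lemma}
\begin{proof}
After an affine change of the variable, $I=[-1,1]$. Write $G=\hat F_\delta$, $u=G-Q$ and $q=Q'$. We may assume that $\omega:=\osc_{3I}u>0$. Since $\omega\le3\delta$, we have $\sigma:=\omega/12\le\delta/4$.

The constants $a$ for which $Q+a$ is in the band on $3I$ form an interval $S\supset[-\delta/2,\delta/2]$. This interval meets $u(3I)$. Indeed, if $a=\max_{3I}u<-\delta/2$, then $G\le Q+a\le Q$ and so $a\in S$; the case $\min_{3I}u>\delta/2$ is symmetric. Hence $S$ contains an interval of length $4\sigma$ that meets $u(3I)$. After adding its midpoint to $Q$, we may assume that on $3I$
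$$Q\pm2\sigma\ \text{ are in the band}\qquad\text{and}\qquad|u|\le14\sigma.$$

Let $B:=\max_{3I}q$, and let $C_1$ be a large constant. If $B\le C_1\sigma$, then $\int_I|u'|\le\int_IG'+\int_Iq\le\omega+4B\le C\omega$, as claimed. So let $B>C_1\sigma$. We have $|q'|\le CB$ on $3I$, and there are closed intervals $J_+\subset[1,2]$ and $J_-\subset[-2,-1]$ of length $1/C$ on which $q\ge B/C$. For $y\in J_\pm$, let $P$ be the tangent to $Q$ at $y$. If $C_1$ is large enough, then $N\sigma/q(y)\le1$, and within this distance of $y$ we have $|Q-P|\le C\sigma^2/B\le\sigma$. Lemma \ref{pos} now shows that $G'>0$ on $J_\pm$.

Let $\zeta$ rise from $0$ to $1$ by a transition on $J_-$, equal $1$ between $J_-$ and $J_+$, and fall back to $0$ on $J_+$. Put $\phi=\zeta^{2p}$. For small $t>0$, the function $G-t\phi u=(1-t\phi)G+t\phi Q$ is in the band. It is nondecreasing on $J_\pm$ because $G'$ is bounded away from zero there, and between these intervals because $q\ge0$. Minimality of $G$ gives $\int G^{(p)}(\phi u)^{(p)}\le0$. Since $Q^{(2p)}=0$, we conclude that
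\begin{align}
\int u^{(p)}(\phi u)^{(p)}\le0. \label{vi}
\end{align}

The rest is Caccioppoli's argument. Put $z_j:=\|\zeta^ju^{(j)}\|_{L_2(3I)}$. As $|\phi^{(p-j)}|\le C\zeta^{p+j}$, Leibniz' rule and (\ref{vi}) give $z_p^2\le Cz_p\sum_{j<p}z_j$. For $1\le j<p$, integration by parts gives
$$z_j^2=-\int u^{(j-1)}(\zeta^{2j}u^{(j)})'\le z_{j-1}z_{j+1}+Cz_{j-1}z_j.$$
By induction on $j$, for every $\kappa>0$ there is a $C_\kappa$ with $z_j\le\kappa z_{j+1}+C_\kappa z_0$. Consequently $z_p\le Cz_0$, and then $z_1\le Cz_0\le C\omega$. Since $\zeta=1$ on $I$, the claim follows.
\end{proof}

To add up these local bounds, we need a covering lemma of Whitney type.

\begin{lemma}\label{cover}
Given compact intervals $J_1,\dots,J_k$, there are at most $12k$ disjoint intervals $I$ that cover the middle thirds of all $J_i$, such that each $3I$ is contained in some $J_i$ and no point belongs to more than $C$ of the intervals $3I$.
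\end{lemma}
\begin{proof}
Consider the half-open dyadic intervals $I$ that are maximal with the property that $9I\subset J_i$ for some $i$. They are disjoint. We keep those that meet one of the middle thirds. Any dyadic interval of length at most $|J_i|/15$ that meets $\frac13J_i$ has the property. So $\frac13J_i$ is covered by maximal intervals of length greater than $|J_i|/30$, and there are at most $12$ of these. If $3I$ and $3I'$ intersect and $|I'|\le|I|/8$, then the dyadic parent $I''$ of $I'$ satisfies $9I''\subset9I$, contrary to maximality. Thus intersecting triples have comparable lengths, which bounds the overlap.
\end{proof}

A family of intervals with bounded overlap can be split into a bounded number of families of disjoint intervals. We use this twice below.

Call a compact interval $J$ {\em $\tau$-simple} for $f$ if there is a polynomial $q$ of degree at most $2m$, nonnegative on $J$, with $\int_J|f-q|\le\tau$. Compact subintervals of $\tau$-simple intervals are $\tau$-simple. The next lemma is deterministic: $f$ may be any density, whether or not it generated the data.

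\begin{lemma}\label{det}
Suppose we are given at most $k$ intervals $J_i$ that are $\tau$-simple for $f$ and satisfy $\osc_{J_i}(F_n-F)\le\tau$. Let $U$ be the union of their middle thirds. Then for all $\delta\ge4\tau$,
$$\|\hat f_\delta-f\|_1\le C\left\{d_k(F_n,\hat F_\delta)+k\tau+F(\R\setminus U)\right\}.$$
\end{lemma}
\begin{proof}
Let $I$ be one of the intervals from Lemma \ref{cover}, with $3I\subset J_i$. Let $Q$ be a primitive of the polynomial belonging to $J_i$ that agrees with $F_n$ at some point of $3I$. On $3I$, both $|F_n-Q|$ and the oscillation of $F_n-Q$ are at most $2\tau\le\delta/2$. By Lemma \ref{rev},
$$\int_I|\hat f_\delta-f|\le C\left\{\osc_{3I}(\hat F_\delta-F_n)+\tau\right\}.$$
Over a family of disjoint triples, these oscillations add up to at most $d_{12k}(F_n,\hat F_\delta)\le12\,d_k(F_n,\hat F_\delta)$. Finally, since $\hat f_\delta\ge0$ and $\int\hat f_\delta\le1$,
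$$\|\hat f_\delta-f\|_1\le2\int(f-\hat f_\delta)_+\le2\int_U|\hat f_\delta-f|+2F(\R\setminus U).\qedhere$$
\end{proof}

This suggests the following measure of how well $f$ can be approximated with $k$ pieces. Let $a_k(f)$ be the infimum of all $\eps>0$ for which there are at most $k$ intervals, each $(\eps/k)$-simple for $f$, whose middle thirds together have probability at least $1-\eps$. The lengths and positions of the intervals are free. We have $a_k(f)\le1$, and we put $\bar a_k(f):=\sup_{j\ge k}a_j(f)$.

\begin{theorem}\label{post}
Let $f$ be any density, $k\in\mathbb N$, $\eps>a_k(f)$ and $\eps\ge\sqrt{k/n}$. With probability at least $1-Ce^{-k}$, we have
$$\|\hat f_\delta-f\|_1\le C\left\{d_k(F_n,\hat F_\delta)+\eps\right\}$$
simultaneously for all radii $\delta\ge4\eps/k$.
\end{theorem}
\begin{proof}
The error never exceeds $2$, so we may assume $\eps\le1/16$. Put $\tau:=\eps/k$. The idea is to subdivide the intervals only where the noise requires it, which avoids the logarithm that a uniform subdivision would cost.

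1. Apply Lemma \ref{cover} to intervals as in the definition of $a_k(f)$. For each resulting $I$, the associated polynomial satisfies $\max_{3I}q\le C(F(3I)+\tau)/|I|$. Cut $I$ into as few equal {\em cells} $K$ as possible subject to $|K|\max_{3I}q\le1/(16k)$. Since $\sum_I(F(3I)+\tau)\le C$, there are at most $Ck$ cells. They cover a set of probability at least $1-\eps$, and their triples are $\tau$-simple and have bounded overlap. If $J$ is one of $L$ equal parts of a cell, then
\begin{align}
F(3J)\le\frac{3}{16kL}+\frac\eps k. \label{mass}
\end{align}
In particular, $F(3K)\le1/(4k)$.

For each cell, let $L_K$ be the smallest $L\in\{1,2,4,\dots\}$ such that either $L\ge1/\eps$, or each of the $L$ equal parts $J$ of $K$ satisfies $\osc_{3J}(F_n-F)\le\tau$. This variable depends only on the observations in $3K$.

2. We claim that $\sum_KL_K\le Ck$ with probability at least $1-Ce^{-k}$. Split the cells into at most $C$ groups, so that within each group the triples are disjoint and their union $A$ has probability at most $1/2$. It suffices to treat one group.

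We use Poissonization in the manner of \citet{DM}. The sample is a Poisson process of intensity $nf$, conditioned to have $n$ points. Write $\Pi_\lambda$ for a Poisson variable with mean $\lambda$. On configurations with $j$ points in $A$, the law of the sample restricted to $A$ has density
$$\Prob(\Pi_{n(1-F(A))}=n-j)\,/\,\Prob(\Pi_n=n)$$
with respect to the law of the unconditioned process. By Stirling's formula, this is bounded by an absolute constant. We may therefore let $nF_n$ count the points of the Poisson process, and then the $L_K$ in the group are independent.

For $L<1/\eps$, we have $\tau\le1/(kL)$, and (\ref{mass}) gives $F(3J)\le2/(kL)$. Bernstein's maximal inequality for the compensated Poisson process yields
$$\Prob\left(\osc_{3J}(F_n-F)>\tau\right)\le2\exp\left(-\frac{(n\tau/2)^2}{2(nF(3J)+n\tau/6)}\right)\le2e^{-n\tau^2kL/18}\le2e^{-L/18},$$
because $n\tau^2k=n\eps^2/k\ge1$. Hence $\Prob(L_K=2L)\le2Le^{-L/18}$ for all $L$, and $\E e^{L_K/72}\le C$. The claim follows from independence and Markov's inequality.

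3. Discard the cells with $L_K\ge1/\eps$. Each of them has probability at most $1/k\le L_K\tau$. From every other cell take the $L_K$ intervals $3J$. On the event of step 2, we obtain at most $Ck$ intervals that satisfy the assumptions of Lemma \ref{det}. Their middle thirds miss a set of probability at most $\eps+Ck\tau\le C\eps$. Lemma \ref{det} and the inequality $d_{jk}\le j\,d_k$ complete the proof.
\end{proof}

The numbers $a_k(f)$ can be bounded in terms of ordinary piecewise polynomial approximation. Let $\mathcal P_k$ be the set of functions that are polynomials of degree at most $2m$ on each of $k$ disjoint bounded intervals and vanish elsewhere.

\begin{lemma}\label{free}
Let $0<\eta\le1$ and $\lambda:=\log(e/\eta)$. If $\|f-q\|_1\le\eta$ for some $q\in\mathcal P_k$, then $a_j(f)\le C\eta\lambda$ for all $j\ge Ck\lambda$. In particular, $a_j(f)\to0$ for every density $f$.
\end{lemma}
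\begin{proof}
Replace $q$ by its positive part, which has at most $k':=(2m+1)k$ pieces. Let $i\ge k'$ and $\tau:=\eta/i$. By inserting at most $i$ further break points, we obtain at most $2i$ pieces $J$, each with $\int_J|f-q|\le\tau$. On such a piece, $q\le C(F(J)+\tau)/|J|$. So its two end portions of relative length $\theta:=\tau/(4F(J)+4\tau)$ have probability at most $C\tau$. The remainder of $J$ is covered by the middle thirds of at most $C\log(1/\theta)$ subintervals of $J$, whose lengths grow geometrically from both ends.

By concavity of the logarithm, the total number of subintervals is at most $2iC\log(4+2/\eta)\le C_2i\lambda$. They are $\tau$-simple, and their middle thirds miss a set of probability at most $C\eta$. For $j\ge C_2k'\lambda$, take $i=\lfloor j/(C_2\lambda)\rfloor$. Then $j\tau\le2C_2\eta\lambda$, which proves the bound. The last assertion holds because step functions are dense in $L_1$.
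\end{proof}

We can now treat the classical form of the discrepancy principle, $d_\infty(F_n,\hat F_\delta)=s(n)$, with a prescribed threshold function $s$.

\begin{corollary}\label{cons}
If $s(n)\to0$ and $ns(n)\to\infty$, then $\|\hat f_{s(n)}-f\|_1\to0$ in probability for every density $f$. If also $s(n)\log n\to0$, the convergence is almost sure.
\end{corollary}
\begin{proof}
Fix $\eta>0$, and let $k=\lceil\eta/s(n)\rceil$ and $\eps=ks(n)/4$. Then $\eps\to\eta/4$, $k/n\to0$ and $a_k(f)\to0$, so Theorem \ref{post} applies for large $n$. Since $d_k(F_n,\hat F_{s(n)})\le8\eps$, the error exceeds $C\eta$ with probability at most $Ce^{-\eta/s(n)}$. Under the additional assumption, these probabilities are summable.
\end{proof}

This covers the thresholds $cn^{-1/2}$ for every $c>0$, as well as the threshold $0.35n^{-2/5}$ of \citet{ELR}. For kernel estimators, each of these fails for some densities \citep[Theorem 2.3 and Example 2.1]{Mil}.

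\section{Rates for the estimates}

We first record the size of the Kuiper distances under the true distribution. The numbers
$$s_j(n):=\E\,d_j(F_n,F)+\sqrt{j/n}$$
do not depend on $F$, so they can be computed from uniform samples.

\begin{lemma}\label{noise}
There is an absolute constant $C_0$ with $s_j(n)\le C_0\sqrt{j/n}$. For each $k\in\mathbb N$, with probability at least $1-Ce^{-k}$,
$$d_j(F_n,F)\le s_j(n)+2\sqrt{k/n}\qquad\text{for all } j\ge1.$$
\end{lemma}
\begin{proof}
The distance $d_j(F_n,F)$ is at most twice the largest deviation of the empirical measure on unions of at most $j$ intervals. This class has Vapnik--Chervonenkis dimension $2j$. For a class of dimension $V$, the expected largest deviation is at most an absolute constant times $\sqrt{V/n}$ \citep[Ch.~3 and 4]{DL}. This gives the first assertion.

Changing one observation changes $d_j(F_n,F)$ by at most $2/n$. By the bounded differences inequality, $d_j(F_n,F)$ exceeds its mean by more than $t/\sqrt n$ with probability at most $e^{-t^2/2}$. Take $t=\sqrt j+2\sqrt k$ and sum over $j$.
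\end{proof}

For $c\ge2$, the radius $1/n$ always passes the test in (\ref{dp}), because $d_k(F_n,\hat F_{1/n})\le2\min\{k/n,1\}$. So $\hat\delta$ is well defined. The next theorem is our main result.

\begin{theorem}\label{main}
There is a $c_0=c_0(m)$ such that the following holds for all $c\ge c_0$, all $n\ge3$ and every density $f$.
\begin{enumerate}
\item If $a_k(f)<\sqrt{k/n}$, then $\Prob\left(\|\hat f_{\hat\delta}-f\|_1>Cc\sqrt{k/n}\right)\le Ce^{-k}$.
\item $\displaystyle\E\|\hat f_{\hat\delta}-f\|_1\le Cc\,\inf_{k\ge1}\left\{\bar a_k(f)+\sqrt{k/n}\right\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $\eps:=\sqrt{k/n}$ and $\tau:=\eps/k=1/\sqrt{kn}$. We may assume $\eps\le1/16$, so that $\Delta_n$ contains a radius $\delta\in[4\tau,8\tau)$. We work on the intersection of the events in Theorem \ref{post} and Lemma \ref{noise}. Since $d_k(F_n,\hat F_\delta)\le2k\delta\le16\eps$, Theorem \ref{post} gives
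\begin{align}
\|\hat f_\delta-f\|_1\le C_3\eps. \label{good}
\end{align}

We show that $\delta$ passes the test if $c\ge c_0:=\max\{16,\,C_3+C_0+2\}$. For $j\le k$,
$$d_j(F_n,\hat F_\delta)\le2j\delta\le16j/\sqrt{kn}\le c\sqrt{j/n}.$$
For $j>k$, by (\ref{good}) and Lemma \ref{noise},
$$d_j(F_n,\hat F_\delta)\le d_j(F_n,F)+\|\hat f_\delta-f\|_1\le(C_0+2+C_3)\sqrt{j/n}\le c\sqrt{j/n}.$$
Hence $\hat\delta\ge\delta\ge4\eps/k$, and the bound in Theorem \ref{post} applies to $\hat\delta$. By definition of $\hat\delta$ we have $d_k(F_n,\hat F_{\hat\delta})\le c\eps$, so the error is at most $C(c+1)\eps$.

2. Given $k$, let $k^*:=k+\lceil n\bar a_k(f)^2\rceil$. Part 1 applies to every $j\ge k^*$, so the expected error is at most
$$Cc\sqrt{k^*/n}+Cc\sum_{j\ge k^*}e^{-j}\sqrt{(j+1)/n}\le Cc\sqrt{k^*/n}\le Cc\left\{\bar a_k(f)+\sqrt{k/n}\right\}.\qedhere$$
\end{proof}

The proof does not give a usable value of $c_0$. This constant can be avoided by allowing the test to fail slightly and charging for the excess. Let $\tilde\delta$ be the largest minimizer over $\Delta_n$ of
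\begin{align}
D(\delta):=\max_{1\le j\le n}\left(d_j(F_n,\hat F_\delta)-s_j(n)\right)_++\frac1{n\delta}. \label{soft}
\end{align}

\begin{theorem}\label{main2}
Both assertions of Theorem \ref{main} hold for $\hat f_{\tilde\delta}$ with the factor $c$ omitted, provided that $a_k(f)$ is replaced by $\bar a_k(f)$ in the first one.
\end{theorem}
\begin{proof}
Take $\eps$, $\delta$ and the event as in the previous proof. By (\ref{good}) and Lemma \ref{noise},
$$D(\tilde\delta)\le D(\delta)\le(C_3+2)\eps+\eps/4=:C_4\eps.$$
In particular, $\tilde\delta\ge1/(C_4\sqrt{kn})$. Put $k':=\lceil16C_4^2\rceil k$ and $\eps':=\sqrt{k'/n}$. If $k'>n$, the claim is trivial. Otherwise we have $a_{k'}(f)<\eps'$, $\tilde\delta\ge4\eps'/k'$ and
$$d_{k'}(F_n,\hat F_{\tilde\delta})\le s_{k'}(n)+C_4\eps\le C\eps.$$
Theorem \ref{post}, applied with $k'$ and $\eps'$, proves the first assertion. The second follows as before.
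\end{proof}

From now on, $\hat f$ denotes either $\hat f_{\hat\delta}$ with a fixed $c\ge c_0$, or $\hat f_{\tilde\delta}$. Constants in bounds for $\hat f$ may depend on $c$.

\begin{corollary}\label{pw}
For every density $f$, we have $\|\hat f-f\|_1\to0$ almost surely. Moreover, with $b_k:=\inf_{q\in\mathcal P_k}\|f-q\|_1$ and $0\log(e/0):=0$,
$$\E\|\hat f-f\|_1\le C\inf_{k\ge1}\left\{b_k\log(e/b_k)+\sqrt{k\log(en)/n}\right\}.$$
\end{corollary}
\begin{proof}
For fixed $\eta>0$, apply the first assertion of Theorem \ref{main} or \ref{main2} with $k=\lceil n\eta^2\rceil$. This is possible for large $n$ because $\bar a_k(f)\to0$, and the resulting probabilities are summable. For the inequality, combine the second assertion with Lemma \ref{free}, taking $\eta=\min\{1,b_k+1/n\}$.
\end{proof}

The logarithms in Corollary \ref{pw} come from Lemma \ref{free}, and they disappear on Besov balls. For an interval $J$, let $e(J)$ be the distance in $L_1(J)$ from $f$ to the polynomials of degree at most $2m$. For $0<r<\infty$, $\beta>0$ and $M>0$, let $\mathcal B(\beta,r,M)$ be the set of densities that vanish outside $[0,1]$ and satisfy
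$$\left(\int_\R e([x-t,x+t])^r\,dx\right)^{1/r}\le Mt^{\beta+1}\qquad\text{for all } t>0.$$
For $(1/r-1)_+<\beta<2m+1$, this is the description of $B^\beta_{r,\infty}(\R)$ by local oscillations \citep[Theorem 3.5.1]{Tri}. In particular, the densities supported in $[0,1]$ that belong to a given ball of that space lie in $\mathcal B(\beta,r,M)$ for some $M$. The next theorem also allows the endpoint $\beta=2m+1$.

\begin{theorem}\label{besov}
Let $0<r<\infty$ and $(1/r-1)_+<\beta\le2m+1$. Then
$$\sup_{f\in\mathcal B(\beta,r,M)}\E\|\hat f-f\|_1\le C'n^{-\beta/(2\beta+1)},$$
where $C'$ depends only on $m$, $c$, $\beta$, $r$ and $M$.
\end{theorem}
\begin{proof}
We show that $a_k(f)\le C'k^{-\beta}$ for all $k$, where $C'$ may change from line to line. The result then follows from Theorem \ref{main} or \ref{main2} with $k\asymp n^{1/(2\beta+1)}$. Throughout, $I$ and $I'$ are dyadic subintervals of $[0,1]$.

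1. We count as in \citet{BS}. Let $N(t)$ be the number of $I$ with $e(3I)>t$. For $x\in I$, we have $3I\subset[x-2|I|,x+2|I|]$. So the number of such $I$ of length $2^{-j}$ is at most
$$2^j\min\left\{1,\ \left(M2^{(1-j)(\beta+1)}/t\right)^r\right\}.$$
Since $r(\beta+1)>1$, summation over $j$ gives $N(t)\le C't^{-1/(\beta+1)}$.

2. Next we deal with the requirement that the polynomials be nonnegative. Let $0<\tau\le1$, and let $A=A(m)\ge2$ be a large constant. Call $I$ {\em exceptional} if $e(3I)\le\tau$ but $3I$ is not $A\tau$-simple. For such an $I$ we have $F(3I)>A\tau$, since otherwise the zero polynomial would do. So $At\le F(3I)<2At$ for some $t=2^i\tau\le1$ with $i\ge0$. A best approximating polynomial $q$ on $3I$ takes a negative value there, because $3I$ is not $A\tau$-simple. It also takes a positive value, because $F(3I)>\tau$. Hence it has a zero in $3I$.

Let $I'\supset I$ be maximal with $e(3I')\le t$. For given $t$ there are at most $1+2N(t)$ such maximal intervals. Fix a best approximating polynomial $\tilde q$ on each $3I'$. Then $\int_{3I}|q-\tilde q|\le2t$, and therefore
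$$\min_{3I}|\tilde q|\le Ct/|I|,\qquad(A-1)t\le\int_{3I}|\tilde q|\le(2A+1)t.$$
If all complex roots of $\tilde q$ had distance at least $|I|$ from $3I$, then $\max_{3I}|\tilde q|\le4^{2m}\min_{3I}|\tilde q|$. For large $A$ this contradicts the last display. So some root $z$ lies within distance $|I|$ of $3I$. By equivalence of norms, the function
$$h(\lambda):=\lambda\max_{w\in\mathbb C,\,|w-z|\le\lambda}|\tilde q(w)|$$
satisfies $At/C\le h(|I|)\le CAt$. Since $h(2\lambda)\ge2h(\lambda)$, at most $C$ lengths $|I|$ are possible for given $t$, $I'$ and $z$, and each length allows at most $C$ positions. The number of exceptional intervals is thus at most
$$C\sum_{i\ge0:\ 2^i\tau\le1}\left(1+N(2^i\tau)\right)\le C'\tau^{-1/(\beta+1)}.$$

3. By steps 1 and 2, the triple $3I$ is $A\tau$-simple for all but $C'\tau^{-1/(\beta+1)}$ intervals $I$. The maximal $I$ with an $A\tau$-simple triple therefore cover $[0,1)$, and their number is at most $C'\tau^{-1/(\beta+1)}$. For $k\ge C'$, choose $\tau=(C'/k)^{\beta+1}$ to obtain $a_k(f)\le Ak\tau\le C'k^{-\beta}$. For smaller $k$, use $a_k(f)\le1$.
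\end{proof}

For large $M$, the class $\mathcal B(\beta,r,M)$ contains the densities supported in $[0,1]$ from any given H\"older ball of order $\beta$. On such a ball, if it is large enough, no estimator has a worst-case $L_1$ risk of smaller order than $n^{-\beta/(2\beta+1)}$ \citep[Ch.~4]{DG}. The rate in Theorem \ref{besov} is therefore minimax. The estimator depends on none of $\beta$, $r$ and $M$.

\section{Examples}

The oracle inequality is not restricted to compact supports. The first example shows that jumps, power peaks and power tails do not affect the rate.

\begin{example}\label{peak}
Put $\ell:=2m+1$. Let $S\subset\R$ be finite and nonempty, and let $\rho(x)$ be the distance from $x$ to $S$. Suppose that $f$ is $\ell$ times continuously differentiable outside $S$ and that, for some $\alpha,B>0$,
$$\rho(x)f(x)+\rho(x)^{\ell+1}|f^{(\ell)}(x)|\le B\min\{\rho(x),1/\rho(x)\}^\alpha,\qquad x\notin S.$$
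Consider an interval of length $\theta2^i$, $\theta\le1/2$, that meets the set $\{2^i\le\rho<2^{i+1}\}$. A Taylor polynomial of degree $2m$, increased by its maximal error on the interval, is nonnegative there and has $L_1$ error $O(\theta^{\ell+1}2^{-\alpha|i|})$. So this set is covered by the middle thirds of
$$O\left(1+(2^{-\alpha|i|}/\tau)^{1/(\ell+1)}\right)$$
intervals that are $\tau$-simple. The sets with $2^{-\alpha|i|}\le\tau$ have total probability $O(\tau)$ and can be left out. Summing over the remaining $i$ gives $O(\tau^{-1/(\ell+1)})$ intervals. Hence $a_k(f)=O(k^{-\ell})$, and
$$\E\|\hat f-f\|_1=O\left(n^{-(2m+1)/(4m+3)}\right).$$

Already for the functional $\int(g')^2$, the rate is $n^{-3/7}$. The assumptions hold for the uniform and Cauchy densities, for finite normal mixtures, and for the cube of a standard normal variable. They also hold for $f(x)=\gamma x^{\gamma-1}$ on $(0,1)$ with any $\gamma>0$. For $\gamma<1/2$, this is the family for which \citet[Example 2.1]{Mil} proved that the discrepancy principle with the Epanechnikov kernel is inconsistent whenever $n^\gamma s(n)\to0$.
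\end{example}

The second example shows that the Kuiper distances of high order are needed. A single Kolmogorov test of fixed level gives consistency, but it does not give the minimax rate.

\begin{example}
Let $\delta=bn^{-1/2}$ with any $b>0$, and let $0<\beta<2m+1$. Fix an infinitely differentiable density $f_0$ on $\R$ that is positive exactly on $(0,1)$, with distribution function $F_0$. Fix also a smooth function $\psi\not\equiv0$ with $|\psi|\le1$ and compact support in $(0,1)$. Define $w$ by $w^{\beta+1}=\delta/16$, and let the data have the distribution function
$$F(x)=F_0(x)+w^{\beta+1}\psi(x)\sin(x/w).$$
For large $n$, its derivative $f$ is a density in a fixed H\"older ball of order $\beta$, and $\|f-f_0\|_1\asymp w^\beta$.

Cut $[0,1]$ into $k\asymp\delta^{-1/(2m+2)}$ equal intervals whose triples are $(\delta/4)$-simple for $f_0$. By Bernstein's maximal inequality and a union bound, with probability tending to $1$ the oscillation of $F_n-F$ is at most $\delta/8$ on every triple. The oscillation of $F_n-F_0$ is then at most $\delta/4$. Lemma \ref{det}, applied to $f_0$, gives $\|\hat f_\delta-f_0\|_1=O(k\delta)=o(w^\beta)$. The estimate thus misses the perturbation, and $\E\|\hat f_\delta-f\|_1$ is at least of order $n^{-\beta/(2\beta+2)}$.
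\end{example}

\section{Conclusions}

The inconsistency and the loss of rate known for the discrepancy principle with kernel estimators are not inherent in the principle. The smoothest density in a Kolmogorov band is $L_1$-consistent for all densities under the usual threshold functions. If the radius is chosen by the Kuiper distances of all orders, with a large enough constant in the threshold, the estimate passes a distribution-free test and is at the same time adaptively minimax over the Besov classes of Theorem \ref{besov}. It requires $O(\log n)$ convex problems, no splitting of the sample and no local smoothing parameter.

The results are confined to one dimension and to $L_1$ loss, and for fixed $m$ they exploit smoothness only up to order $2m+1$. The constants in the risk bounds are not explicit. We have not determined whether the logarithms in Corollary \ref{pw} are necessary. Nor have we carried out simulations. Since asymptotic results have been a poor guide to the finite-sample behavior of discrepancy principles \citep{Mil}, a numerical study of the fully specified rule (\ref{soft}) would be the natural next step.

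\end{document}
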